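# When Does the Sparse Additive Machine Find an Additive Decision Boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayes consistency of the sparse additive machine (SAM) in a favorable setting. The covariates are independent, the Bayes rule is the sign of a sum of $k\ge2$ continuous univariate functions without flat pieces, and labels are flipped with probability $\eta$. For $k=2$, a minimizer of the additive hinge risk can have the Bayes sign only if $(1-2\eta)/(1-\eta)=\cos(\pi/N)$ for an integer $N$, and we list all boundaries for which one does. We also compute the worst-case minimal hinge risk exactly, which gives a worst-case excess classification risk of order $\sqrt\eta$. For $k\ge3$, every boundary is missed at all but countably many noise levels. It is missed at all noise levels unless the Laplace transforms of two of its truncated components share infinitely many zeros.

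## 1 Introduction

The sparse additive machine (SAM) of Zhao and Liu (2012) fits an additive discriminant function by minimizing the empirical hinge loss under a group sparsity constraint. Its oracle inequality compares the hinge risk of the fit with that of the best additive function. Over all measurable functions, the hinge risk is minimized by the Bayes rule (Lin, 2002), and this is what turns hinge risk bounds into classification bounds (Zhang, 2004; Bartlett et al., 2006). However, the sign of an additive function is rarely additive, so the argument is unavailable even when the decision boundary is exactly additive. This is the situation in the simulations of Zhao and Liu, whose labels are the sign of an additive function of two variables, flipped with probability $0.1$.

In this paper, we ask for which boundaries and which flip probabilities $\eta$ the SAM aims at the right classifier. For independent covariates, the answer is governed by the angle $\theta\in(0,\pi/2)$ defined by
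$$c=\cos\theta=\frac{1-2\eta}{1-\eta}.$$
We call $\eta$ *resonant* if $\theta=\pi/N$ for an integer $N$. The resonant levels are approximately $0.333,\ 0.227,\ 0.160,\ 0.118,\ 0.090,\dots$. We prove the following.

1. With two relevant variables, a hinge risk minimizer with the Bayes sign exists if and only if $\eta$ is resonant and the boundary, in rank coordinates, consists of $N-1$ copies of one arc with prescribed sizes (Theorem 4.4).
2. Away from resonance, even approximate minimizers are inconsistent unless the boundary meets the diagonal at about $\pi/\theta$ prescribed points (Theorem 4.3).
3. With two relevant variables the damage is limited. The diagonal boundary has the largest minimal hinge risk, and the worst-case excess classification risk has order $\sqrt\eta$ (Theorem 4.5).
4. With three or more relevant variables, approximate minimizers are inconsistent outside a countable set of noise levels (Theorem 5.2). An explicit condition makes this set empty (Theorem 5.3).

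Several lines of work are related. Christmann and Hable (2010) prove convergence of additive support vector machines to the minimal additive risk, and Chen et al. (2017) obtain classification rates under an assumption on the approximation error. Mease and Wyner (2008) report simulations in which boosted stumps perform poorly on additive Bayes rules. For linear classes, convex losses are known to fail on constructed distributions (Long and Servedio, 2010; Awasthi et al., 2015; Cheng and Duchi, 2025). Kitagawa et al. (2026) give a sufficient condition for the hinge loss to remain consistent on a constrained class, and a counterexample without it. These works provide examples or sufficient conditions. Our results concern every boundary in a nonparametric class, under constant label noise.

The closest phenomena appear in ranking. The pairwise hinge loss has integer-valued minimizers (Gupte et al., 2011; Uematsu and Lee, 2017). Letizia et al. (2018) found a resolution limit on the scale $\sqrt\eta$ by comparing rankings with equal class sizes. The diagonal case of Theorem 4.5 gives the global optimum in a continuum version of their model. To our knowledge, the resonance and the results for $k\ge3$ are new.

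Section 2 fixes the model, and Section 3 derives the optimality conditions. Sections 4 and 5 treat $k=2$ and $k\ge3$. Section 6 gives examples.

## 2 Notations and Assumptions

Let $X$ be uniform on $[0,1]^d$. Independent covariates with continuous, strictly increasing marginal distribution functions on $[0,1]$ reduce to this case. Let
$$g(x)=\sum_{j=1}^k g_j(x_j),\qquad 2\le k\le d.$$
We assume throughout that each $g_j$ is continuous, that its level sets have measure zero, and that $g$ takes both signs. Then $Z_j=g_j(X_j)$ has no atoms, and its support is an interval $[\alpha_j,\beta_j]$.

The Bayes rule is $h=\operatorname{sign}g(X)$. The label $Y$ is $h$, flipped independently of $X$ with probability $\eta\in(0,1/2)$. The excess classification risk of $f$ is $(1-2\eta)\mathbb P(\operatorname{sign}f\ne h)$, where ties may be broken in any way.

Let $\mathcal H$ be the space of functions $f=\sum_{j=1}^d f_j(X_j)$ with integrable components. The hinge risk is
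$$R(f)=\mathbb E(1-Yf)_+=\mathbb E\,\ell(hf),\qquad \ell(t)=(1-\eta)(1-t)_++\eta(1+t)_+ .$$
Put $R^*=\inf_{\mathcal H}R$. A *minimizer* is an $f\in\mathcal H$ with $R(f)=R^*$. It is *compatible* if $hf\ge0$ almost surely, and *Bayes* if $hf>0$ almost surely. The level $\eta$ is *admissible* if a compatible minimizer exists.

Replacing the irrelevant components by their means does not increase $R$ and preserves both sign conditions. We may therefore take $d=k$ when studying minimizers.

The *centered distribution function* of a random variable $V$ is $v\mapsto2\mathbb P(V\le v)-1$. Suprema and infima of random variables are essential, and relations between them hold almost surely.

## 3 Population Sparse Additive Machine

Call an additive estimator *persistent* if $R(\widehat f)\to R^*$ in probability. This is what the oracle inequality for the SAM is designed to deliver when the basis size and the norm budget grow at suitable rates. Admissibility decides whether a persistent estimator can be Bayes consistent.

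**Proposition 3.1** *Minimizers exist. If $\eta$ is admissible, there are $f\in\mathcal H$ with $hf>0$ and $R(f)$ arbitrarily close to $R^*$. Otherwise there is $\delta>0$, independent of $d$, such that*
$$R(f)-R^*+\mathbb P(hf<0)\ge\delta\quad\text{for all }f\in\mathcal H.\tag{1}$$
*In the second case, every persistent estimator has excess classification risk at least $(1-2\eta)\delta-o_P(1)$.*

**Proof** If $f$ is a compatible minimizer, use $f+\epsilon g$ with $\epsilon\downarrow0$.

Now suppose that the left side of (1) tends to zero along a sequence $f^{(n)}$. By Fubini's theorem we can freeze the irrelevant coordinates without increasing it, so let $d=k$. Since $\ell(t)\ge\eta|t|$, the functions $f^{(n)}$ are bounded in $L_1$. So are their components, which we may take to be $\mathbb E(f^{(n)}\mid X_j)-(1-1/k)\mathbb Ef^{(n)}$. Pass to a subsequence with $\sum_n\mathbb P(hf^{(n)}<0)<\infty$. Almost surely, $hf^{(n)}\ge0$ for all large $n$.

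The theorem of Komlós (1967) states that an $L_1$-bounded sequence has a subsequence all of whose subsequences converge almost surely, in the Cesàro sense, to one integrable limit. Apply it to each component in turn. The limit $f\in\mathcal H$ satisfies $hf\ge0$, and $R(f)\le R^*$ by convexity and Fatou's lemma. Hence $\eta$ is admissible. The same argument without the sign condition proves existence. ∎

Whenever $hf\ge-1$, direct calculation gives
$$R(f)=1+(1-\eta)\,\mathbb E\big[(|f|-1)_+-c\,hf\big].\tag{2}$$
Fix a compatible minimizer $f$ and a coordinate $j\le k$. Write $f=V-W$, where $V=f_j(X_j)$ and $W=-\sum_{i\ne j}f_i(X_i)$ are independent. Let $F$ and $G$ be their centered distribution functions, and let $m=\mathbb E(h\mid X_j)$.

**Lemma 3.2** *For every real $v$, on the event $\{V\le v\}$ we have*
$$m\le G(v),\qquad 2cm\le G(v-1)+G(v+1),\tag{3}$$
*and the reverse inequalities hold on $\{V>v\}$. If $|F(v)|<1$, then*
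$$G(v-1)+G(v+1)=2c\,G(v).\tag{4}$$

**Proof** If $V\le v<W$, then $h=-1$. If $W\le v<V$, then $h=1$. Averaging over the other coordinates gives the first inequality and its reverse.

The right derivative of $(|t|-1)_+$ is the nondecreasing function $r(t)=1\{t\ge1\}-1\{t<-1\}$, and
$$\mathbb E\,r(v-W)=\tfrac12\{G(v-1)+G(v+1)\}.$$
Let $A\subset\{V\le v\}$ be an event determined by $X_j$. Applying (2) to $f+\epsilon1_A$ and letting $\epsilon\downarrow0$ gives
$$0\le\mathbb E\,1_A\{r(f)-ch\}\le\mathbb E\,1_A\{r(v-W)-cm\}.$$
This proves the second inequality. For $A\subset\{V>v\}$, use $f-\epsilon1_A$ and note that the left derivative at $f$ is at least $r(v-W)$.

If $|F(v)|<1$, both events have positive probability. The numbers $G(v)$ and $\{G(v-1)+G(v+1)\}/(2c)$ both lie between the supremum of $m$ on the first event and its infimum on the second. Since $m$ is a continuous function of $X_j$, its support is an interval. That supremum and infimum therefore coincide, which gives (4). ∎

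The lemma also applies to the rule $-h$ and its minimizer $-f$. We use this symmetry freely.

**Lemma 3.3** *Replacing $V$ by $\min(V,\sup W)$, or by $\max(V,\inf W)$, gives another compatible minimizer. The replacement changes $V$ only where $|m|=1$.*

**Proof** Suppose $w=\sup W<\sup V$. On $\{V>w\}$ we have $h=m=1$. Since $h$ is not constant, $\mathbb P(V\le w)>0$. Thus (4) holds, with $G(v)=1$, for $w\le v<\sup V$. It says that
$$v\mapsto\mathbb E\big[(|v-W|-1)_+-c(v-W)\big]$$
has right derivative zero on that interval. Lowering $V$ to $w$ preserves $hf\ge0$, and by (2) it leaves the risk unchanged. The other case is symmetric. ∎

## 4 Two Relevant Variables

Let $k=2$, and let $F_1$ and $F_2$ be the centered distribution functions of $Z_1$ and $-Z_2$. Define
$$\Gamma=\{(F_1(\tau),F_2(\tau)):\tau\in\mathbb R\}\cap(-1,1)^2 .$$
This is the Bayes boundary in the rank coordinates $(F_1(Z_1),F_2(-Z_2))$. It is a continuous, strictly increasing arc, parametrized by the interior $T_0$ of the intersection of the two supports. We first solve the recurrence (4), and then read off its consequences for $\Gamma$.

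### 4.1 Solve the Recurrence

A *chain of length* $M\ge1$ is a nondecreasing sequence $y_0,\dots,y_M$ with $y_0=-1$ and $y_M=1$, such that
$$|y_n|<1\quad\text{and}\quad y_{n-1}+y_{n+1}=2cy_n\qquad(0<n<M).$$
Put
$$z_n^M=\frac{\sin((n-M/2)\theta)}{\sin(M\theta/2)},\qquad A_n(u)=-\cos n\theta+u\sin n\theta,\qquad b=\tan\frac\theta2 .$$

**Lemma 4.1** *A chain is strictly increasing and has $(M-1)\theta<\pi$. If $M\theta\ne\pi$, then $y_n=z_n^M$. If $M\theta=\pi$, then $y_n=A_n(u)$ for some $|u|<b$. If $y_{M-1}\ge2c-1$, then $(M+1)\theta\ge\pi$.*

**Proof** The increments $\Delta_n=y_n-y_{n-1}$ satisfy the same recurrence, and $\Delta_1,\Delta_M>0$. A first vanishing increment would give $\Delta_{n-1}+\Delta_{n+1}=0$, which is impossible. Hence $\Delta_n=C\sin(n\theta+\omega)>0$ for $1\le n\le M$, with constants $C>0$ and $\omega$. Since $\theta<\pi$, these $M$ angles lie in a single interval on which the sine is positive. Thus $(M-1)\theta<\pi$.

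In particular $M\theta<2\pi$. The endpoint values therefore determine the solution unless $M\theta=\pi$, and $z^M$ is a solution. If $M\theta=\pi$, the solutions are $A_n(u)$, and the conditions $y_1>-1$ and $y_{M-1}<1$ give $|u|<b$.

For the last claim we may assume $M\theta<\pi$. Then
$$y_{M-1}=z^M_{M-1}=c-\sin\theta\cot(M\theta/2).\tag{5}$$
So $y_{M-1}\ge2c-1$ means $\cot(M\theta/2)\le\tan(\theta/2)$, that is, $M\theta\ge\pi-\theta$. ∎

Let $f=V-W$ be a compatible minimizer, with $V$ a function of $X_1$ and $W$ a function of $X_2$. Applying Lemma 3.3 to both coordinates, we can give $V$ and $W$ the same infimum $v_-$ and the same supremum $v_+$. Call the result *reduced*, and put $P(v)=(F(v),G(v))$.

**Lemma 4.2** *For a reduced minimizer, $v_-$ and $v_+$ are finite, and the following hold.*

*(a) For $v_-<v<v_+$ there is $\tau(v)\in T_0$ with $\{V\le v\}=\{Z_1\le\tau(v)\}$ and $\{W\le v\}=\{-Z_2\le\tau(v)\}$. In particular $P(v)\in\Gamma$.*

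*(b) For $v_--1<v<v_-$, let $M$ be the least integer with $v+M\ge v_+$. Both coordinates of $P(v),P(v+1),\dots,P(v+M)$ are chains, and $(M-1)\theta<\pi\le(M+1)\theta$.*

**Proof** Both $F$ and $G$ satisfy (4) on $(v_-,v_+)$. If this interval were unbounded, a limit in (4) would give $c=1$.

For (a), let $\tau$ be the unique solution of $F_2(\tau)=G(v)$. Since $\mathbb E(h\mid X_1)=F_2(Z_1)$, the first inequality in (3) and its reverse give $\{V\le v\}=\{Z_1\le\tau\}$. Hence $F_1(\tau)=F(v)$, and the symmetric argument identifies $\{W\le v\}$.

For (b), the chain property follows from (4). The second inequality in (3), applied at $v+M$ to each coordinate, gives
$$2cF_2(Z_1)\le G(v+M-1)+1,\qquad 2cF_1(-Z_2)\le F(v+M-1)+1 .$$
At least one of $F_2(Z_1)$ and $F_1(-Z_2)$ has supremum $1$. One of the two chains therefore has $y_{M-1}\ge2c-1$, and Lemma 4.1 applies. ∎

### 4.2 Consistency Analysis

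**Theorem 4.3** *Suppose that $\eta$ is admissible and not resonant. Then, for $M=\lfloor\pi/\theta\rfloor$ or $M=\lceil\pi/\theta\rceil$, the curve $\Gamma$ contains the $M-1$ diagonal points $(z_n^M,z_n^M)$, $0<n<M$.*

*Consequently, if $\Gamma$ meets the diagonal in at most countably many points, then at most countably many levels in $(0,1/3)$ are admissible.*

**Proof** By Lemma 4.1, both chains in Lemma 4.2(b) equal $z^M$. Their interior points lie on $\Gamma$ by Lemma 4.2(a).

If $\eta<1/3$, then $\theta<\pi/3$, so $M\ge3$. As a function of $\theta\in(0,2\pi/M)$, the right side of (5) is analytic and unbounded. It therefore takes each value at most countably often. There are countably many choices of $M$ and countably many resonant levels, so the second claim follows. ∎

When $\theta=\pi/N$, the map $A_n$ sends $[-b,b]$ onto $[\zeta_{n-1},\zeta_n]$, where
$$\zeta_n=-\frac{\cos((n+1/2)\theta)}{\cos(\theta/2)}.$$
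For $n=1,\dots,N-1$, these intervals tile $[-1,1]$, with lengths proportional to $\sin(n\pi/N)$.

**Theorem 4.4** *A Bayes minimizer exists if and only if $\theta=\pi/N$ for an integer $N\ge3$ and the closure of $\Gamma$ is*
$$\overline\Gamma=\bigcup_{n=1}^{N-1}\big\{(A_n(u),A_n(\psi(u))):|u|\le b\big\}\tag{6}$$
*for some increasing homeomorphism $\psi$ of $[-b,b]$.*

**Proof** *Necessity.* Reduce a Bayes minimizer. By Lemma 3.3, this does not change it where $Z_1$ and $-Z_2$ both lie in $T_0$.

We claim that the points $P(v)$, $v_-<v<v_+$, are dense in $\Gamma$. Otherwise some open interval $T\subset T_0$ contains no $\tau(v)$. On the event $\{Z_1\in T,\,-Z_2\in T\}$, Lemma 4.2(a) then places $V$ and $W$ on the same side of every rational $v\in(v_-,v_+)$. So $f=0$ on an event of positive probability, a contradiction.

Only finitely many of the points $P(v)$ have $v\in v_-+\mathbb Z$. By Lemma 4.1, only finitely many belong to chains with $M\theta\ne\pi$. Hence $\theta=\pi/N$, and the points belonging to chains of length $N$ are dense in $\Gamma$. Since $\theta<\pi/2$, we have $N\ge3$.

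Let $\gamma$ be the closed set of all $(u,u')\in[-b,b]^2$ such that $(A_n(u),A_n(u'))\in\overline\Gamma$ for $0<n<N$. By density, $\overline\Gamma$ is the union of the $N-1$ images of $\gamma$. These lie in the squares $[\zeta_{n-1},\zeta_n]^2$, which meet only at corners. The arc $\overline\Gamma$ meets the interior of each square, so it passes through each shared corner.

Its part in the first square is a strictly increasing arc ending at the upper right corner. Every other point of this arc lies in the first image of $\gamma$. As $\gamma$ is closed, that image is the whole arc. The same argument in the last square shows that $\gamma$ starts at the lower left corner. Thus $\gamma$ is the graph of an increasing homeomorphism, which proves (6).

*Sufficiency.* Under (6), $Z_1$ and $-Z_2$ have the same support. Define an increasing homeomorphism $\phi$ from this support onto $[1,N]$ by
$$\phi(\tau)=n+\frac{u+b}{2b}\quad\text{when }F_1(\tau)=A_n(u),\ \ 0<n<N,\ \ |u|\le b.$$
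Let $V=\phi(Z_1)$, $W=\phi(-Z_2)$ and $f=V-W$, so that $hf>0$. At $v=n+(u+b)/(2b)$ we have $F(v)=A_n(u)$ and $G(v)=A_n(\psi(u))$. This also holds for $n=0$ and $n=N$, because $A_0\equiv-1$ and $A_N\equiv1$. Since $A_{n-1}+A_{n+1}=2cA_n$, both $F$ and $G$ satisfy (4) on $[1,N]$.

The variable $f$ has no atoms. The derivative of $\ell(hf)$ with respect to $f$ is therefore $(1-\eta)\xi$, where $\xi=1\{f>1\}-1\{f<-1\}-ch$. Now
$$\mathbb E(\xi\mid X_1)=\tfrac12\{G(V-1)+G(V+1)\}-cG(V)=0,$$
and likewise $\mathbb E(\xi\mid X_2)=0$. So $\xi$ is orthogonal to $\mathcal H$, and $f$ is a minimizer by convexity. ∎

Even at resonance, not every minimizer is Bayes. For any minimizer $f=V-W$, consider the standard rounding
$$f^u=2\lfloor (V+1)/2+u\rfloor-2\lfloor W/2+u\rfloor-1 .\tag{7}$$
For $u$ uniform on $[0,1]$, this rounds $f$ to an adjacent odd integer and has mean $f$. The loss $\ell$ is affine between consecutive odd integers, so $f^u$ is a minimizer for almost every $u$. After reduction, its map $P$ takes finitely many values. By the density claim above, $f^u$ is not Bayes.

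### 4.3 Worst-Case Risk

**Theorem 4.5** *Let $N=\lfloor\pi/\theta\rfloor$. Every rule with two relevant variables satisfies*
$$R^*\le\eta\Big(1+\frac N2+\frac12\cot\frac\theta2\,\cot\frac{N\theta}2\Big),\tag{8}$$
*with equality for $g=x_1-x_2$. Every minimizer has excess classification risk at most $(N-1)\eta/2$. For $g=x_1-x_2$, some minimizer has excess classification risk at least $(1-2\eta)/(2N)$.*

As $\eta\to0$ we have $N\sim\pi/\sqrt{2\eta}$, so both classification bounds have order $\sqrt\eta$.

**Proof** For a sequence $y_0,\dots,y_M$, put
$$\mathcal Q_M(y)=\frac{1-\eta}4\sum_{n=1}^M(y_n-y_{n-1})^2-\frac\eta2\sum_{n=1}^{M-1}y_n^2 .$$
The smallest Dirichlet eigenvalue of the path is $2-2\cos(\pi/M)$, and $\eta=(1-\eta)(1-c)$. Hence $\mathcal Q_M$ is nonnegative on sequences vanishing at both ends if and only if $M\theta\le\pi$.

For a chain, summation by parts gives $\mathcal Q_M(y)=(1-\eta)(\Delta_1+\Delta_M)/4$. In both cases of Lemma 4.1, this equals
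$$\mathcal Q_M(y)=\frac\eta2\Big(1+\cot\frac\theta2\,\cot\frac{M\theta}2\Big).\tag{9}$$

*Upper bound.* Choose $\tau_1<\dots<\tau_{N-1}$ with $F_1(\tau_n)+F_2(\tau_n)=2z_n^N$. Write $F_1(\tau_n)=z_n^N+e_n$ and $F_2(\tau_n)=z_n^N-e_n$, and set $e_0=e_N=0$. Let $\phi(\tau)=\#\{n:\tau_n<\tau\}$ and $f=\phi(Z_1)-\phi(-Z_2)$. Then $hf$ is a nonnegative integer, so $R(f)=\eta+\eta\mathbb E|f|+(1-\eta)\mathbb P(f=0)$. By independence,
$$\mathbb E|f|=\frac12\sum_{n=1}^{N-1}\big\{1-(z_n^N)^2+e_n^2\big\},$$
$$\mathbb P(f=0)=\frac14\sum_{n=1}^N\big\{(z_n^N-z_{n-1}^N)^2-(e_n-e_{n-1})^2\big\}.$$
Therefore
$$R(f)=\frac{(N+1)\eta}2+\mathcal Q_N(z^N)-\mathcal Q_N(e).$$
Since $z^N$ is a chain and $\mathcal Q_N(e)\ge0$, (9) gives (8).

*Equality.* Let $g=x_1-x_2$, and take any minimizer $f$. Averaging it with $-f(X_2,X_1)$ gives a minimizer $\phi(X_1)-\phi(X_2)$. Replace $\phi$ by its increasing rearrangement. This preserves the law of $|f|$ and makes $hf=|f|$. Since $\ell(|t|)\le\ell(t)$, the result is again a minimizer. As $\ell$ is affine between consecutive integers, we may also replace $\phi$ by $\lfloor\phi+u\rfloor$ for a suitable $u$.

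We now have a reduced minimizer with integer components. By Lemma 4.2, the centered ranks of its jumps form a chain $y$ whose length satisfies $(M+1)\theta\ge\pi$. The preceding calculation gives $R^*=(M+1)\eta/2+\mathcal Q_M(y)$.

The chain is strictly increasing, so its jumps can be perturbed freely. Minimality then forces $M\theta\le\pi$. Either $M=N$, or $M=N-1$ and $N\theta=\pi$. In both cases (9) gives equality in (8).

*Classification risk.* We have $\ell(t)\ge2\eta+(1-2\eta)1\{t\le0\}$, so the excess classification risk of a minimizer is at most $R^*-2\eta$. Also $\cot(N\theta/2)\le\tan(\theta/2)$, so (8) gives $R^*-2\eta\le(N-1)\eta/2$.

For the lower bound, apply (7) to the minimizer constructed in the first step for $g=x_1-x_2$. The result is constant on each of $N$ diagonal squares, whose total area is at least $1/N$. It disagrees with $h$ on half of each square. ∎

## 5 Three or More Relevant Variables

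Let $k\ge3$. Define
$$\Pi=\Big\{z\in\prod_{j=1}^k(\alpha_j,\beta_j):\sum_jz_j=0\Big\}.$$
This set is nonempty, and its projection on coordinate $j$ is
$$J_j=(\bar\alpha_j,\bar\beta_j)=(\alpha_j,\beta_j)\cap\Big(-\sum_{i\ne j}\beta_i,\,-\sum_{i\ne j}\alpha_i\Big).$$
Let $\bar Z_j$ be $Z_j$ truncated to $[\bar\alpha_j,\bar\beta_j]$. Truncation affects only those values of $Z_j$ that determine $h$ on their own. Let $G_j$ be the centered distribution function of $-\sum_{i\ne j}\bar Z_i$. It does not depend on $\eta$. It is strictly increasing on $J_j$, because $\Pi\subset\prod_iJ_i$.

With three variables, the boundary determines the components up to scale. This is a version of the classical uniqueness of additive representations (Debreu, 1960), and we prove the form that we need.

**Lemma 5.1** *If $\eta$ is admissible, then $a^{-1}\sum_j\bar Z_j$ is a compatible minimizer for some $a>0$, and*
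$$G_j(v+a)+G_j(v-a)=2c\,G_j(v)\qquad\text{for all }j\le k,\ v\in J_j.\tag{10}$$

**Proof** Let $f$ be a compatible minimizer, and let $E_j\subset\mathbb R^2$ be the support of $(Z_j,f_j(X_j))$. Its first projection is dense in $[\alpha_j,\beta_j]$. By independence,
$$\Big(\sum_jz_j\Big)\Big(\sum_jy_j\Big)\ge0\quad\text{whenever }(z_j,y_j)\in E_j\text{ for all }j.\tag{11}$$

*The components are affine on $J_j$.* Take $(z,y),(z',y')\in E_j$ with $z<z'$ in $J_j$. Choosing the other points with $-z'<\sum_{i\ne j}z_i<-z$ shows that $y\le y'$. Thus $y$ has finite one-sided limits $\psi_j^\pm(z)$ along $E_j$ at each $z\in J_j$.

Let $z\in\Pi$, and let $\sigma\in\{+,-\}^k$ contain both signs. We can approach each $z_j$ from the side $\sigma_j$ while keeping the sum positive, and also while keeping it negative. By (11), $\sum_j\psi_j^{\sigma_j}(z_j)=0$. Since $k\ge3$, any one sign can be flipped while two others stay opposite. Hence $\psi_j^+=\psi_j^-$. The common value $\psi_j$ is continuous and nondecreasing, $f_j=\psi_j(Z_j)$ on $\{Z_j\in J_j\}$, and $\sum_j\psi_j(z_j)=0$ on $\Pi$.

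Let $\mathbf e_j$ be the coordinate vectors. For small $\epsilon$, add this identity at $z+\epsilon(\mathbf e_1-\mathbf e_2)$ and $z-\epsilon(\mathbf e_1-\mathbf e_3)$, and subtract it at $z$ and $z+\epsilon(\mathbf e_3-\mathbf e_2)$. The result is
$$\psi_1(z_1+\epsilon)+\psi_1(z_1-\epsilon)=2\psi_1(z_1).$$
So $\psi_1$ is affine, and likewise every $\psi_j$. The identity on $\Pi$ shows that the slopes agree and the intercepts sum to zero. Moving constants between components, we may take $\psi_j(z)=\lambda z$ with $\lambda\ge0$.

*Truncation.* Suppose $\bar\beta_j<\beta_j$. Then $\bar\beta_j=-\sum_{i\ne j}\alpha_i$. For $i\neq j$,
$$\alpha_i+\sum_{l\ne i}\beta_l\ge\beta_j+\sum_{l\ne j}\alpha_l>0,$$
so $\bar\alpha_i=\alpha_i$. Letting $z_i\downarrow\alpha_i$ in (11) gives $f_j\ge\lambda\bar\beta_j$ on $\{Z_j>\bar\beta_j\}$. This argument and its mirror image show, for every coordinate $l$, that $f_l\ge\lambda\bar\beta_l$ on $\{Z_l>\bar\beta_l\}$ and $f_l\le\lambda\bar\alpha_l$ on $\{Z_l<\bar\alpha_l\}$.

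When $\bar\beta_j<\beta_j$, it follows that $\inf f_i=\lambda\alpha_i$ for $i\ne j$, so $\sup W=\lambda\bar\beta_j$. Lemma 3.3 then replaces $f_j$ by $\lambda\bar\beta_j$ on $\{Z_j>\bar\beta_j\}$ and changes nothing else. Doing this at every truncated end gives the compatible minimizer $\lambda\sum_j\bar Z_j$.

If $\lambda=0$, small perturbations of $0$ in (2) give $\mathbb E(h\mid X_1)=0$. This is false, since that conditional mean is strictly increasing in $Z_1$ on $J_1$. So we can set $a=1/\lambda$, and (4) becomes (10). ∎

**Theorem 5.2** *For every rule with $k\ge3$, at most countably many noise levels are admissible.*

**Proof** Let $D$ denote differentiation in the sense of distributions. For a smooth $\varphi$ with compact support in $J_j$, the function
$$\Psi_{j,\varphi}(a)=\int\varphi(v)\{G_j(v+a)+G_j(v-a)\}\,dv$$
is smooth in $a$. Fix such a $\varphi_0$ on $J_1$ with $\int\varphi_0G_1\neq0$, and put $c(a)=\Psi_{1,\varphi_0}(a)/(2\int\varphi_0G_1)$. Equation (10) forces $c=c(a)$, so $a$ determines $\eta$.

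Suppose that uncountably many levels are admissible. The set $\mathcal A$ of corresponding values of $a$ is then uncountable, and contains an accumulation point $a_*$. Let $c_0,c_1,c_2$ be the value and first two derivatives of $c(\cdot)$ at $a_*$. Note that $c_0>0$.

*Step 1: a differential equation.* The smooth function $\Psi_{j,\varphi}(a)-2c(a)\int\varphi G_j$ vanishes on $\mathcal A$. By Rolle's theorem, its first two derivatives vanish at $a_*$. Thus, on $J_j$,
$$DG_j(\cdot+a_*)-DG_j(\cdot-a_*)=2c_1G_j,$$
$$D^2G_j(\cdot+a_*)+D^2G_j(\cdot-a_*)=2c_2G_j.$$
Compare these with the first two derivatives of (10) in $v$. With $\kappa=c_2/c_0$ and $L=D^2-\kappa$, we obtain on $J_j$
$$LG_j=0,\qquad DG_j(\cdot\pm a_*)=c_0DG_j\pm c_1G_j .$$
Hence $w_j=LDG_j$ vanishes on $J_j$ and on $J_j\pm a_*$. The operator $L$ is the same for all $j$.

*Step 2: larger intervals.* Choose $a=a_*+\epsilon\in\mathcal A$ with $0<2|\epsilon|<\min_j|J_j|$. Applying $LD$ to (10) gives
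$$w_j(\cdot+a)=-w_j(\cdot-a)\quad\text{on }J_j.$$
The left side vanishes on $J_j-\epsilon$, and the right side vanishes on $J_j+\epsilon$. These open sets cover $J_j$, so $w_j$ vanishes on $J_j\pm a$ as well. Let $T$ be the open interval between $a_*$ and $a$. Then $DG_j$ is a smooth solution of $Ly=0$ on each of $J_j+T$ and $J_j-T$.

*Step 3: the sum has no mass in $\pm T$.* Let $S=-\sum_j\bar Z_j$. By Step 2, $S$ has a smooth density $\rho$ on $T$, and
$$\rho(t)=\tfrac12\mathbb E\,DG_j(t+\bar Z_j)\ \ \text{for each }j,\qquad t\rho(t)=-\tfrac12\sum_j\mathbb E\big[\bar Z_j\,DG_j(t+\bar Z_j)\big].\tag{12}$$
The second identity is the density form of $\mathbb E[S\varphi(S)]=-\sum_j\mathbb E[\bar Z_j\varphi(S)]$.

By (12), $L$ annihilates both $\rho$ and $t\rho$. Since $L(t\rho)=tL\rho+2\rho'$, we get $\rho'=0$. If $\kappa\ne0$, this gives $\rho=0$. If $\kappa=0$, each $DG_j$ is affine on $J_j+T$ with slope $2\rho'=0$. Then (12) makes $t\rho$ constant, and again $\rho=0$. The same argument applies on $-T$.

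The support of $S$ is an interval containing $0$, so $|S|\le a_*$. For $v\in J_j$, this implies $G_j(v+a_*)=1$ and $G_j(v-a_*)=-1$. Now (10) gives $G_j=0$ on $J_j$, which contradicts strict monotonicity. ∎

The next result removes the exceptional set. Its proof uses Lindelöf's theorem: if the quotient of two entire functions of exponential type is entire, then it has exponential type (see Levin, 1996).

**Theorem 5.3** *Let $k\ge3$. Suppose that any two of the entire functions $z\mapsto\mathbb Ee^{-z\bar Z_j}$ have only finitely many common zeros. Then no noise level is admissible.*

**Proof** Suppose that (10) holds. Let $\mu_j$ be the law of $-\bar Z_j$, and write $\widehat\mu(z)=\int e^{zt}\mu(dt)$. Put
$$K(t)=\operatorname{sign}(t+a)+\operatorname{sign}(t-a)-2c\operatorname{sign}(t),$$
and let $H_j$ be the convolution of $K$ with all $\mu_i$, $i\ne j$. By (10), $H_j$ vanishes almost everywhere on $J_j$. Split it as $H_j^++H_j^-$, with supports in $[\bar\beta_j,\infty)$ and $(-\infty,\bar\alpha_j]$.

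The functions $H_j^+*\mu_j$ and $H_j^-*\mu_j$ are supported on $[0,\infty)$ and $(-\infty,0]$. Their sum does not depend on $j$, so neither of them does. Their derivatives
$$\nu_\pm=(DH_j^\pm)*\mu_j$$
are compactly supported signed measures on these half-lines. Each $DH_j^\pm$ also has compact support, so $\widehat\nu_\pm/\widehat\mu_j$ is entire for every $j$.

Choose a nonzero polynomial $q$ that vanishes to sufficiently high order at the finitely many shared zeros. Then
$$Q_\pm=q\,\widehat\nu_\pm\Big/\prod_j\widehat\mu_j$$
are entire, hence of exponential type, and
$$Q_+(z)+Q_-(z)=2q(z)\big(e^{az}+e^{-az}-2c\big).\tag{13}$$
For $x\ge0$, both $\widehat\nu_-(x)$ and $\widehat\nu_+(-x)$ are bounded. The sum $\sum_j\bar Z_j$ takes both signs with positive probability, so $\prod_j\widehat\mu_j(\pm x)$ grows exponentially. Hence $Q_-(x)$ and $Q_+(-x)$ are $O(e^{-\epsilon x})$ for some $\epsilon>0$.

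For $Q$ of exponential type, the Borel transform $\mathcal BQ(\zeta)=\sum_nQ^{(n)}(0)\zeta^{-n-1}$ converges for large $|\zeta|$. Termwise integration shows that it equals $\int_0^\infty Q(x)e^{-\zeta x}dx$ when $\operatorname{Re}\zeta$ is large, and $-\int_0^\infty Q(-x)e^{\zeta x}dx$ when $-\operatorname{Re}\zeta$ is large.

So $\mathcal BQ_-$ continues analytically to $\operatorname{Re}\zeta>-\epsilon$, and $\mathcal BQ_+$ continues to $\operatorname{Re}\zeta<\epsilon$. Their sum is analytic in the strip $|\operatorname{Re}\zeta|<\epsilon$. Far from the origin in this strip, it equals the Borel transform of the right side of (13). That transform is a rational function, and its term $-4c\,\mathcal Bq$ gives it a pole at $0$. This is a contradiction. ∎

## 6 Examples

All examples have independent uniform covariates.

**The two boundaries of Zhao and Liu:** At $\eta=0.1$ we have $c=8/9$ and $6<\pi/\theta<7$. By Theorem 4.3, admissibility requires at least five intersections of $\Gamma$ with the diagonal.

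- For $g=\sin(2\pi(x_1-0.2))-20(x_2-0.5)^3$, we have $F_1(\tau)=\frac2\pi\arcsin\tau$ and $F_2(\tau)=(0.4\tau)^{1/3}$. The intersections $(s,s)$ solve $\sin(\pi s/2)=2.5s^3$. There are three, because $\sin(\pi s/2)/s^3$ decreases from $\infty$ to $1$ on $(0,1)$.
- For $g=(x_1-0.5)^2+(x_2-0.5)^2-0.08$, an intersection would require $\sqrt\tau+\sqrt{0.08-\tau}=0.5$. The left side is at most $0.4$, so there is none.

Every persistent estimator is therefore inconsistent for both boundaries at $\eta=0.1$, and for the circle at every non-resonant level. The original simulations use correlated covariates, which our theorems do not cover.

**The diagonal:** For $g=x_1-x_2$, the proof of Theorem 4.5 gives a compatible minimizer at every level. So the condition on intersections in Theorem 4.3 cannot be dropped. By Theorem 4.4, a Bayes minimizer exists exactly at the resonant levels. At $\eta=1/3$, one is $2(x_1-x_2)$, with hinge risk $5/6$.

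**A plane:** Let $g=\sum_{j=1}^3w_j(x_j-\frac12)$ with $w=(1,\sqrt2,\sqrt3)$. No weight exceeds the sum of the others, so $\bar Z_j=Z_j$. The $j$th Laplace transform vanishes exactly at the nonzero integer multiples of $2\pi i/w_j$, and these sets are disjoint. By Theorem 5.3, every persistent estimator is inconsistent at every $\eta\in(0,1/2)$, although the Bayes rule is linear.

## 7 Conclusions

An additive Bayes boundary, independent covariates and constant label noise do not make the SAM consistent. With two relevant variables, we characterized the problems that have a Bayes minimizer and found the exact worst-case minimal hinge risk. With more variables, persistence and Bayes consistency are incompatible outside a countable set of noise levels.

We have not decided whether that countable set can be nonempty for $k\ge3$. For $k=2$, Theorem 4.3 gives only a necessary condition for admissibility. The constant in (1) is not explicit. Finally, the results concern tunings that drive the hinge risk to its additive minimum. At an inadmissible level, any Bayes consistent tuning of the SAM must keep its hinge risk bounded away from that minimum.
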